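\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\risk}{\mathcal{L}_{\cD}}
\newcommand{\eps}{\varepsilon^{\star}}
\newcommand{\dims}{\underline{d}}
\newcommand{\Dmax}{\cD_{\max}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\polylog}{polylog}

\title{Tempered Overfitting of\\ Shallow Minimal Nets and Narrow Typical Nets}
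\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully connected threshold neural networks (NNs) with quantized weights that interpolate $N$ noisy labels. Harel et al.\ proved that the smallest interpolator and a random interpolator both overfit in a tempered way. Their theorems require binary weights, depth at least $16$ and, for the random interpolator, width above $N^{3/4}$. We obtain the same limiting errors at depth $4$ for teachers of depth two, and at the teacher's own depth from depth $5$ on. Width $\tilde O(\sqrt N)$ suffices, and the limits do not depend on the number of quantization levels. For arbitrary noise of level $\varepsilon$ and depth at least $6$, we also lower the error bound from $1-2^{-H(\varepsilon)}$ to the optimal $2\varepsilon(1-\varepsilon)$, outside a bounded number of ranges of $N$. The main tool is a depth-four network that memorizes labels at the entropy rate.
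\end{abstract}

\section{Introduction}

A neural network that fits corrupted labels exactly often has a test error that is worse than optimal but far better than chance. Mallinar et al.~\cite{mallinar} named this behavior \emph{tempered overfitting}. Manoj and Srebro~\cite{manoj} proved it for the shortest interpolating program, and Harel, Hoza, Vardi, Evron, Srebro and Soudry~\cite{harel} proved it for two learning rules over deep threshold networks: returning an interpolator with the fewest weights, and sampling an interpolator uniformly at random. When a fraction $\eps$ of a teacher's labels is flipped, both rules have error at most about $1-2^{-H(\eps)}$. When the flips are independent of the input, the error tends to $2\eps(1-\eps)$.

These results depend on a network that stores the flips using asymptotically one weight per bit of entropy. A constant-factor loss is not affordable, since it would multiply the exponent $H(\eps)$. The network in~\cite{harel} evaluates a hitting set generator, which takes many wide layers. Its authors leave open whether the depth and width can be reduced, and whether additional quantization levels can be put to use \cite[Remark~4.5 and Section~6]{harel}. We answer these questions with a different construction. Table~\ref{tab} compares the resulting theorems.

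\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Harel et al.~\cite{harel} & This paper\\
\midrule
Student depth & $\max\{L^\star,14\}+2$ & $\max\{L^\star,5\}$, or $4$ if $L^\star\le2$\\
Width of a random student & $N^{3/4}\polylog N$ & $5\sqrt{N\log N}$, or $5\sqrt N$ if $d_0\log N=o(\sqrt N)$\\
Teacher neurons & $N^{1/4}/\polylog N$ & $N^{1/2}/\polylog N$\\
Sample size & $o(\Dmax^{-1/2})$ & $o(\Dmax^{-1})$, conditioned on consistency\\
$Q$ levels, arbitrary noise & $1-Q^{-H(\eps)}$ & $1-2^{-H(\eps)}$\\
Limit $2\eps(1-\eps)$, independent noise & $Q=2$ & every $Q$\\
Type of guarantee & in expectation & with probability $1-2^{-\Omega(N)}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Conditions for tempered overfitting} at a fixed noise level. Here $L^\star$ is the teacher's depth, $d_0$ is the input dimension, and $\Dmax$ is the largest probability of an input. Both columns assume $N=\omega(d_0^2\log d_0)$.}
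\label{tab}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item A depth-$4$ network with $Q$-valued weights can memorize any labels using $\log Q$ bits per weight, up to $o(N)$ weights. With binary weights, depth $2$ cannot (Section~\ref{sec:mem}).
\item Min-size interpolators overfit in a tempered way at the depths in Table~\ref{tab}. In particular, the student need not be deeper than the teacher (Section~\ref{sec:min}).
\item The same holds for random interpolators, from the optimal width $\Theta(\sqrt N)$ up to width $o(N)$ (Section~\ref{sec:post}).
\item Outside a bounded number of ranges of $N$, arbitrary noise is no more harmful than independent noise (Section~\ref{sec:sharp}).
\end{itemize}

\section{Setting}

\paragraph{Notation.}
Logarithms are in base $2$, except for $\ln$, and $H$ is the binary entropy. We write
\[
\ell=\lceil\log N\rceil,\qquad s_N=\sqrt N/\ell^{13}.
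\]
All statements concern sufficiently large $N$. The weight alphabet $\cQ$, the depth $L$, and the constants $J,\beta,\eta$ below are fixed, and $O(\cdot)$ and $\Omega(\cdot)$ may depend on them. Everything else, including the data distribution, may vary with $N$. The $o(\cdot)$ terms in our conclusions depend only on the fixed quantities and on the $o(\cdot)$ terms in the assumptions.

\subsection{Model: Fully connected threshold NNs with quantized weights}

Let $\cQ\subset\Z$ be a finite set containing $0$ and $1$. Put $Q=|\cQ|$ and $\kappa=\max_{c\in\cQ}|c|$. The case $\cQ=\{0,1\}$ of the following definition is the model of~\cite{harel}.

\begin{definition}[Quantized threshold networks]
A network of depth $L$ and widths $\dims=(d_1,\dots,d_L)$ maps $x=h^{(0)}\in\{0,1\}^{d_0}$ to $h^{(L)}$, where
\[
h^{(k)}_i=\mathbb{I}\Big\{\gamma^{(k)}_i\sum_{j=1}^{d_{k-1}}W^{(k)}_{ij}h^{(k-1)}_j+b^{(k)}_i>0\Big\}.
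\]
The parameters are $W^{(k)}_{ij}\in\cQ$, $\gamma^{(k)}_i\in\{-1,0,1\}$ and $b^{(k)}_i\in\{-\kappa d_{k-1}+1,\dots,\kappa d_{k-1}\}$. The network has $w(\dims)=\sum_kd_kd_{k-1}$ weights, zeros included, and $n(\dims)=\sum_{k\ge1}d_k$ neurons. A classifier has $d_L=1$. We call a classifier \emph{small} if it has depth at most $L$ and at most $s_N$ neurons.
\end{definition}

\subsection{Data model: A small teacher and label noise}

The training set $S=\{(x_i,y_i)\}_{i=1}^N$ is drawn i.i.d.\ from a distribution $\cD$ on $\{0,1\}^{d_0}\times\{0,1\}$. The error of a hypothesis is $\risk(h)=\bbP_{\cD}(h(X)\ne Y)$, and $\Dmax=\max_x\bbP_\cD(X=x)$.

\begin{assumption}[Teacher]\label{as:teacher}
A small network $h^\star$ of depth $L^\star$ has error $\eps=\risk(h^\star)<1/2$. Either $L\ge\max\{L^\star,5\}$, or $L=4$ and $L^\star\le2$.
\end{assumption}

The noise is called \emph{independent} if $Y\oplus h^\star(X)$ is independent of $X$.

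\begin{assumption}[Input dimension]\label{as:dim}
The number $v$ satisfies $\sqrt N\le v\le\sqrt{N\log N}$ and $d_0\log N=o(v)$.
\end{assumption}

The number $v$ sets the width of our constructions. Under the condition $N=\omega(d_0^2\log d_0)$ of~\cite{harel}, one can always take $v=\sqrt{N\log N}$. If $d_0\log N=o(\sqrt N)$, one can take $v=\sqrt N$.

\subsection{Learning problem: Interpolating a consistent sample}

A hypothesis \emph{interpolates} $S$ if $h(x_i)=y_i$ for all $i$. This is possible only if $S$ is \emph{consistent}, meaning that equal inputs carry equal labels. We condition on this event.

\begin{assumption}[Consistency]\label{as:cons}
$\bbP(S\text{ is consistent})\ge2^{-o(N)}$.
\end{assumption}

This holds if $N=o(1/\Dmax)$, because the inputs are distinct with probability at least $(1-N\Dmax)^N$. It also holds whenever $Y$ is a function of $X$.

\section{Interpolating a noisy training set at the entropy rate}\label{sec:mem}

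We bound the size of an interpolator by the code length of the labels under a simple probabilistic model.

\begin{definition}[Admissible likelihoods]
A \emph{mixture likelihood} with floor $\beta>0$ is a function
\[
p(x,y)=\sum_{j=1}^J\mu_j\ind{g_j(x)=y}
\]
such that $\mu$ is a probability vector, the $g_j$ are small networks, and $p\ge\beta$ everywhere. For $\beta\le\alpha\le1/2$, let $p_{g,\alpha}$ be the mixture of $g$ and the constants $1$ and $0$ with weights $1-2\alpha,\alpha,\alpha$. It equals $1-\alpha$ if $y=g(x)$ and $\alpha$ otherwise. A mixture likelihood $p$ is \emph{$L$-admissible} in each of three cases:
\[
L\ge6;\qquad L=5\text{ and }p=p_{g,\alpha};\qquad L=4\text{ and }p=p_{g,\alpha}\text{ with $g$ of depth at most }2.
\]
The code length of $S$ is $\Gamma_p(S)=\sum_{i=1}^N\log(1/p(x_i,y_i))$.
\end{definition}

\begin{theorem}[Interpolation at the entropy rate]\label{thm:mem}
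Suppose Assumption~\ref{as:dim} holds and $p$ is $L$-admissible. Every consistent $S$ with $\Gamma_p(S)\le2N$ is interpolated by a depth-$L$ network with
\[
w(\dims)\le\frac{\Gamma_p(S)}{\log Q}+o(N),\qquad\max_kd_k\le5v.
\]
\end{theorem}

\begin{corollary}[Memorizing a partial function at depth four]\label{cor:mem}
Suppose Assumption~\ref{as:dim} holds. Every Boolean function on $N$ points of $\{0,1\}^{d_0}$ with $N_1$ ones is computed by a depth-$4$ network of width at most $5v$ with at most $\log\binom N{N_1}/\log Q+o(N)$ weights.
\end{corollary}

The corresponding network in \cite[Theorem~3.1]{harel} has depth $14$ and, when $N_1/N$ is a constant in $(0,1)$, width $N^{3/4}\polylog N$. The proofs for this section are in Appendix~\ref{app:mem}.

\paragraph{Proof idea.}
We hash the sample into a grid of small cells. Layer two identifies the column of the input, and each neuron of layer three belongs to one row. The matrix between these layers thus splits into one block per cell. Inside a cell, a short fingerprint tells the points apart. One small table of random thresholds, indexed by fingerprints and shared by all cells, therefore acts as full randomness in each cell, and no generator is needed.

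At depth five and above, the label is read from the number of active neurons modulo $\ell$. At depth four, the output can only compare this number with a threshold. We then flip the label exactly when \emph{no} neuron fires. Each neuron must avoid the flipped points, and together they must cover the others. A second moment argument shows that such a cover exists at the entropy rate, apart from a few points that are stored separately.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item Let the noise be independent with fixed $\eps\in(0,1/2)$, and let $d_0\le\sqrt N$. With probability $1-o(1)$, every depth-$L$ interpolator has at least $(H(\eps)-o(1))N/\log Q$ weights and a layer of width $\Omega(\sqrt N)$.
\item Let $\cQ=\{0,1\}$ and $N=2^{d_0}$. Depth-$2$ networks with $O(N)$ weights compute only $2^{o(N)}$ of the $2^N$ functions on $\{0,1\}^{d_0}$.
\end{enumerate}
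\end{proposition}

\section{Tempered overfitting of shallow and narrow interpolators}\label{sec:gen}

We now state the generalization results. Their proofs are in Appendix~\ref{app:gen}.

\subsection{Min-size interpolators}\label{sec:min}

\paragraph{Learning rule.}
Let $w_L(h)$ be the least number of weights in a depth-$L$ network computing $h$. The rule $A_L$ returns an interpolator that minimizes $w_L$. Ties may be broken in any way.

\begin{theorem}[Tempered overfitting of shallow min-size interpolators]\label{thm:min}
Suppose Assumptions~\ref{as:teacher}, \ref{as:dim} and~\ref{as:cons} hold, and fix $\eta>0$. Conditioned on $S$ being consistent, with probability $1-2^{-\Omega(N)}$ the hypothesis $h=A_L(S)$ satisfies the following.
\begin{itemize}
\item \textbf{Arbitrary noise:} $\risk(h)\le1-2^{-H(\eps)}+\eta$.
\item \textbf{Independent noise:} $|\risk(h)-2\eps(1-\eps)|\le\eta$.
\end{itemize}
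\end{theorem}

If $N=o(\Dmax^{-1/2})$, then $S$ is consistent with probability $1-o(1)$. Taking expectations then gives the two conclusions of \cite[Theorem~4.2]{harel} under our weaker assumptions.

\subsection{Random interpolators (posterior sampling)}\label{sec:post}

\paragraph{Learning rule.}
Fix widths $\dims$ of depth $L$. The rule $A_{\dims}$ draws the parameters uniformly among those that interpolate $S$.

\begin{theorem}[Tempered overfitting of narrow random interpolators]\label{thm:post}
Under the assumptions of Theorem~\ref{thm:min}, suppose that $d_1,\dots,d_{L-1}\ge5v$ and $n(\dims)=o(N)$. Then every consistent $S$ can be interpolated with widths $\dims$, and both conclusions of Theorem~\ref{thm:min} hold for $h=A_{\dims}(S)$.
\end{theorem}

By Proposition~\ref{prop:lower}, width $o(\sqrt N)$ typically admits no interpolator at all. For $v=\sqrt N$, the theorem therefore starts within a constant factor of the interpolation threshold.

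\subsection{The optimal bound for arbitrary noise}\label{sec:sharp}

As $\eps\to0$, the bound $1-2^{-H(\eps)}$ has order $\eps\log(1/\eps)$, whereas independent noise costs only about $2\eps$. The next theorem shows that no distribution can keep the error above the lower curve at all scales.

\begin{theorem}[Arbitrary noise away from critical sizes]\label{thm:sharp}
Fix $L\ge6$ and $\eta\in(0,1)$. To every distribution $\cD$ one can attach a set of $O(\eta^{-8})$ integers, its \emph{critical sizes}, that does not depend on $N$ and has the following property. In the setting of Theorem~\ref{thm:min} let $\bar n=2N$, and in that of Theorem~\ref{thm:post} let $\bar n=n(\dims)$. If no critical size lies in $(s_N,\bar n]$, then, conditioned on consistency, with probability $1-2^{-\Omega(N)}$ the returned hypothesis satisfies
\[
\risk(h)\le2\eps(1-\eps)+\eta
\]
under arbitrary noise.
\end{theorem}

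Independent noise shows that $2\eps(1-\eps)$ cannot be lowered.

\begin{remark}[The exceptional sample sizes]
For posterior sampling with hidden widths $\lceil5v\rceil$, a critical size $s$ excludes only those $N$ within a polylogarithmic factor of $s^2$. For the min-size rule, it excludes only $s/2\le N\le s^2\polylog s$. The number of excluded ranges does not depend on $d_0$, while the admissible values of $N$ can extend from about $d_0^2\log d_0$ to almost $2^{d_0}$.
\end{remark}

\subsection{Discussion}

\paragraph{Proof idea.}
By Theorem~\ref{thm:mem}, both rules return any given $h$ with probability at most $2^{\Gamma_p(S)+o(N)}$ times a prior weight of $h$. A union bound then gives the error $1-2^{-H(\eps)}$. A finer union bound shows that the accuracy of the output is close to $\E\,p(X,Y)$, provided that $\E[\ind{h(X)=Y}/p(X,Y)]$ is at most about $1$. Under independent noise, this expectation equals $1$ for $p=p_{h^\star,\eps}$. Under arbitrary noise, a network that violates the condition can be mixed into $p$ to lower the log-loss. This can happen only a bounded number of times, and the critical sizes are the sizes of the networks mixed in. Finally, the same condition for $h^\star$ and $1-h^\star$ forces $\E\,p$ to be at least about $(1-\eps)^2+(\eps)^2$.

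\section{Related work}

\paragraph{Tempered overfitting.}
The closest work is~\cite{harel}. We take from it the model, the two learning rules, the reduction from generalization to memorization, and the counting argument of Lemma~\ref{lem:count}. The two error curves, and the idea of storing labels as the seed of a random function, come from Manoj and Srebro~\cite{manoj}. Kornowski et al.~\cite{kornowski} prove tempered overfitting for univariate ReLU networks.

\paragraph{Posterior sampling.}
Bounding the posterior by switching off redundant neurons is due to Buzaglo et al.~\cite{buzaglo}. Madhow and Wang~\cite{madhow} extend this method to ReLU networks with continuous weights. Their bound under constant noise grows with the width and uses depth linear in $N$, so it is not comparable with ours.

\paragraph{Description length under misspecification.}
For a worst-case prior, $1-2^{-H(\eps)}$ is the exact limiting error of two-part-code MDL~\cite{zhu}, and related results hold for PAC-Bayes rules~\cite{zhu2}. Theorem~\ref{thm:sharp} goes below this curve because networks can imitate mixtures of smaller networks. The benefit of convexity under misspecification is well known; see~\cite{grunwald}. Our greedy mixture follows Li and Barron~\cite{li}, and Lemma~\ref{lem:occam} adapts the Hellinger argument of Barron and Cover~\cite{barron}.

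\paragraph{Circuit complexity and memorization.}
Threshold circuits that store a table in about the square root of its size in gates go back to Nechiporuk~\cite{nechiporuk} and Lupanov~\cite{lupanov}; see~\cite{rajput,vardi} for memorization by NNs. These works do not give the leading constant for the number of quantized weights in a fully connected network, which is what the generalization argument needs. Giving each block of the sample its own short seed is also a step in~\cite{harel}. Sharing one random table among many small buckets is the splitting trick from hashing~\cite{dr}. Combining a weak second moment bound with concentration is an idea of Frieze~\cite{frieze}.

\section{Limitations and future work}

Our results are asymptotic. The $o(N)$ term in Theorem~\ref{thm:mem} saves at best a power of $\log N$, whereas the construction of~\cite{harel} can save a power of $N$. At depth $16$ and above, their finite-sample rates are therefore better. For the same reason, Corollary~\ref{cor:mem} does not replace their weight bound when $N_1=o(N)$.

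We do not settle depth $3$, or depth $4$ with a teacher of depth $3$ or $4$. The depth-$2$ lower bound concerns memorization, and does not rule out tempered overfitting for some other reason. We also do not know whether the exceptional ranges in Theorem~\ref{thm:sharp} are necessary.

\appendix

\section{Preliminaries and auxiliary results}

\subsection{Elementary operations and counting}

We use the following operations on networks.
\begin{enumerate}
\item[(O1)] \emph{Biases, negation and copying.} Any integer bias may be used, since a bias outside the allowed range gives a constant neuron, which is available with $\gamma=0$. Replacing $(\gamma,b)$ by $(-\gamma,1-b)$ negates a neuron. A neuron can be copied to the next layer. Networks can be placed side by side, with zero weights between them.
\item[(O2)] \emph{Integer coefficients.} If a layer contains $M$ copies of a neuron and $M$ copies of its negation, then every neuron of the next layer can read it with any integer coefficient in $[-M,M]$.
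\item[(O3)] \emph{Gating.} Let $\sigma\in\{0,1\}$ be an integer affine combination of the neurons of one layer. If a pre-activation in the next layer is at most $M$, subtracting $M(1-\sigma)$ from it multiplies that neuron's output by $\sigma$.
\item[(O4)] \emph{Functions of a count} (as in~\cite{hajnal}). Let $Z\in\{0,\dots,m\}$ be a sum of inputs, or of neurons in one layer. For any set $I$,
\[
\ind{Z\in I}=\sum_{k\in I,\ 0\le k\le m}\big(\ind{Z\ge k}+\ind{Z\le k}-1\big).
\]
So every Boolean function of $Z$ is a constant plus a sum of some of $2(m+1)$ fixed neurons of the next layer.
\end{enumerate}
In particular, consider an $\mathbb F_2$-affine map of $x$ with $O(\ell)$ output bits. By (O4), a first layer of width $O(d_0\ell)$ makes every conjunction of these bits and their negations computable by one neuron of layer two. Recall also that a uniformly random affine map takes independent uniform values at any two distinct points.

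\begin{lemma}[Counting, after {\cite[Lemma~F.1]{harel}}]\label{lem:count}
Depth-$L$ networks with at most $w$ weights compute at most $Q^w2^{O(\sqrt w\log w)}$ functions.
\end{lemma}
\begin{proof}
There are at most $w^L$ choices of widths. Sort each layer by the pair $(\gamma,b)$, which in layer $k$ has $6\kappa d_{k-1}$ possible values. A sorted sequence is specified either by its entries or by their multiplicities. This takes $O(\min\{d_k,d_{k-1}\}\log w)=O(\sqrt w\log w)$ bits. There are at most $Q^w$ choices of weights.
\end{proof}

\subsection{Hashing, tables and repairs}

In this subsection Assumption~\ref{as:dim} holds, and $\cX\subseteq\{0,1\}^{d_0}$ has at most $N$ points. Let $B$ and $T$ be powers of two and let $t\ge1$. Put
\[
\Omega=\Z_B^t,\qquad a=tB,\qquad\lambda=N/T,
\]
and assume $|\Omega|^2\ell^{12}\le\lambda\le2N^{1/10}$ and $a\le\ell^{13}$. Let $U$ be the power of two in $[\lambda^2\ell^{10},2\lambda^2\ell^{10})$. A \emph{hash} is an affine map whose output bits encode a \emph{cell} in $[T]$, a \emph{position} $\tau(x)\in\Omega$, and a \emph{fingerprint} $u(x)\in[U]$.

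Given $O(1)$ functions $f\colon\cX\to[0,1]$, call a cell \emph{good} if its points have distinct fingerprints and, for each given $f$ and each $\tau\in\Omega$,
\begin{equation}\label{eq:good}
\sum_{x\text{ in the cell},\ \tau(x)=\tau}f(x)\le\frac{\sum_{x\in\cX}f(x)}{T|\Omega|}+\frac{\lambda}{\ell|\Omega|}.
\end{equation}

\begin{lemma}[Hashing]\label{lem:hash}
Some hash puts all but $O(N/\ell^5)$ points of $\cX$ in good cells.
\end{lemma}
\begin{proof}
Choose the hash at random and fix a cell. The left side of \eqref{eq:good} has variance at most $\lambda/|\Omega|$. By Chebyshev's inequality and a union bound, some instance of \eqref{eq:good} fails with probability $O(\ell^2|\Omega|^2/\lambda)=O(\ell^{-10})$. Two points of the cell share a fingerprint with probability at most $\lambda^2/U\le\ell^{-10}$. The size of the cell has second moment at most $2\lambda^2$. By Cauchy--Schwarz, the cell contributes $O(\lambda/\ell^5)$ to the expected number of points in bad cells. Sum over the $T$ cells.
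\end{proof}

A \emph{word} is an array $W\in\cQ^{t\times B}$, and its value at $\tau\in\Omega$ is $W(\tau)=\sum_{j=1}^tW_{j,\tau_j}$. A \emph{table with $K$ slots} consists of a word $W^{c,i}$ for every cell $c$ and slot $i\in[K]$, and an integer $\theta_i(u)\in[-\kappa t,\kappa t+1]$ for every slot and fingerprint. Slot $i$ \emph{fires} on a point $x$ of cell $c$ if $W^{c,i}(\tau(x))\ge\theta_i(u(x))$.

\begin{lemma}[Implementing a table]\label{lem:table}
Suppose $TKa\le2N+o(N)$. There is a three-layer network with the following properties.
\begin{enumerate}
\item Layer two contains the indicators of all fingerprints. Layer three is divided into $K$ groups, and the sum of group $i$ is the indicator that slot $i$ fires.
\item Extend the network to depth $L$ by adding $O(d_0\ell+\sqrt N/\ell)$ neurons to layer one and $O(\sqrt N/\ell)$ neurons to each later layer. The result has $TKa+o(N)$ weights and width at most $5v$.
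\end{enumerate}
\end{lemma}
\begin{proof}
Let $C$ be the power of two with $N/(2v)<Ca\le N/v$. Split the bits of the cell index into a column in $[C]$ and a row in $[T/C]$. Layer two contains the $Ca$ conjunctions ``the column is $c'$ and $\tau_j=k$'', the fingerprint indicators, and the row bits.

Layer three has one neuron for each row $r$ and slot $i$, with $\gamma=1$. Its weight on the conjunction $(c',j,k)$ is $W^{(r,c'),i}_{j,k}\in\cQ$. The rest of its pre-activation is
\[
1-\sum_u\theta_i(u)\ind{u(x)=u}-(2\kappa t+1)\cdot\#\{\text{row bits of $x$ that differ from those of }r\}.
\]
So it is active exactly when $x$ is in row $r$ and slot $i$ fires. By (O2), the displayed terms need $O(t(U+\ell))=O(N^{1/4})$ neurons in layer two. The $Ca$ conjunctions are not duplicated.

Since $N/v\ge\sqrt{N/\ell}$, the extended network has widths
\[
d_1=o(v),\qquad d_2=Ca+O(\sqrt N/\ell)\le(1+o(1))N/v,\qquad d_3=TK/C+O(\sqrt N/\ell)\le(4+o(1))v,
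\]
and $O(\sqrt N/\ell)$ afterwards. We have $d_0d_1=o(v^2/\ell)=o(N)$ and $d_1d_2=o(N)$. Since $v\sqrt N/\ell=o(N)$, we also have $d_2d_3=TKa+o(N)$, and the later layers contribute $o(N)$.
\end{proof}

\begin{lemma}[Repairing a few points]\label{lem:repair}
Let $m\colon\cX\to\{0,\dots,\ell\}$ be nonzero on $O(N/\ell^5)$ points. There is a three-layer network of widths $O(d_0\ell)$, $O(\sqrt N/\ell)$, $O(\sqrt N/\ell)$ whose third layer sums to $m(x)$ for every $x\in\cX$.
\end{lemma}
\begin{proof}
By a union bound, some affine map $z$ into $\{0,1\}^{2\ell}$ is injective on $\cX$. Use a second, random affine map to split $\cX$ into $C=\Theta(\sqrt N/\ell^2)$ buckets, and list each $x$ in its bucket $m(x)$ times. The mean length of a list is $O(\sqrt N/\ell^2)$. The variances of the lengths sum to at most $\sum_xm(x)^2=O(N/\ell^3)$. Hence, for some map, all lists have length $O(\sqrt N/\ell^{3/2})$.

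Layer two contains the $4\ell C$ conjunctions ``the bucket is $c$ and $z_k=e$''. For every bucket $c$ whose list has an $i$-th entry $x'$, the $i$-th neuron of layer three has weight one on the $2\ell$ conjunctions $(c,k,z_k(x'))$. Its other weights are zero, and it is active when its input sum reaches $2\ell$. It is therefore active on $x\in\cX$ exactly when $x$ is the $i$-th entry of its own list.
\end{proof}

\section{Memorizing the labels (proofs for Section~\ref{sec:mem})}\label{app:mem}

Let $\cX$ be the set of distinct inputs of $S$, let $y(x)$ be the label of $x$, and write $\Gamma=\Gamma_p(S)$. Then $\sum_{x\in\cX}\log(1/p(x,y(x)))\le\Gamma\le2N$.

\subsection{Depth five and above}

Partition $\Z_\ell$ into sets $P_1,\dots,P_J$ with $|P_j|\ge\lfloor\mu_j\ell\rfloor$. For $x\in\cX$, let $I_x$ be the union of those $P_j$ for which $g_j(x)=y(x)$. Define the \emph{cost} of $x$ as $\log(\ell/|I_x|)$. Since $|I_x|/\ell\ge p(x,y(x))-J/\ell$, each cost is at most $\log(2/\beta)$, and the total cost is $\Gamma'\le\Gamma+O(N/\ell)$.

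\begin{lemma}[Prescribing residues]\label{lem:residue}
There is a table with $TKa\le\Gamma/\log Q+o(N)$ whose network can be extended, within the limits of Lemma~\ref{lem:table}, so that the sum $Z(x)$ of its third layer satisfies $Z(x)=O(\ell^{12})$ and $Z(x)\bmod\ell\in I_x$ for all $x\in\cX$.
\end{lemma}
\begin{proof}
Take $t=B=1$, so that a word is a single letter, and take $\lambda\in[\ell^{12},2\ell^{12})$. Apply Lemma~\ref{lem:hash} to the constant $1$ and to the cost divided by $\log(2/\beta)$. A good cell has at most $2\lambda$ points and total cost at most $\Gamma'/T+O(\lambda/\ell)$. Put
\[
K=\Big\lceil\frac{\Gamma'/T+\lambda/\sqrt\ell}{\log Q}\Big\rceil=O(\ell^{12}),
\]
so that $TK\le\Gamma/\log Q+o(N)$. Greedy selection gives a code $\mathcal C\subseteq\cQ^K$ with minimum Hamming distance at least $\ell^4$ and $|\mathcal C|\ge Q^K/(KQ)^{\ell^4}$. Thus $\log|\mathcal C|$ exceeds the cost of any good cell by at least $\ell$.

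Draw all thresholds $\theta_i(u)\in\cQ$ and offsets $e(u)\in\{0,\dots,\ell-1\}$ independently and uniformly. For $V\in\mathcal C$ let
\[
Z_V(x)=e(u(x))+\sum_{i=1}^K\ind{V_i\ge\theta_i(u(x))}.
\]
Because of the offset, $Z_V(x)$ is uniform modulo $\ell$, even given the thresholds.

Let $V\ne V'$. The difference $Z_V(x)-Z_{V'}(x)$ is a sum of at least $\ell^4$ independent terms. Up to sign, each is a Bernoulli variable with a parameter $q\in[1/Q,1-1/Q]$. For $0<k<\ell$,
\[
|1-q+qe^{2\pi\mathrm ik/\ell}|^2=1-4q(1-q)\sin^2(\pi k/\ell)\le1-\Omega(\ell^{-2}).
\]
So the nontrivial Fourier coefficients of the difference modulo $\ell$ have modulus $e^{-\Omega(\ell^2)}$. It follows that $(Z_V(x),Z_{V'}(x))$ takes each pair of residues with probability at most $(1+1/N)/\ell^2$.

Fix a good cell. Its points have distinct fingerprints, so they use independent thresholds and offsets. Let $M$ count the $V\in\mathcal C$ with $Z_V(x)\bmod\ell\in I_x$ throughout the cell. Then $\E M\ge2^\ell\ge N$, and
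\[
\bbP(M=0)\le\frac{\operatorname{Var}M}{(\E M)^2}\le\frac1{\E M}+(1+1/N)^{2\lambda}-1=O(\lambda/N).
\]
Fix the thresholds and offsets so that only $O(\lambda)$ points lie in good cells with $M=0$. In every other good cell, store a suitable $V$ in the $K$ slots. Fill the remaining cells arbitrarily.

Add to layer three the $\ell$ neurons $\ind{e(u(x))\ge k}$, $k\in[\ell]$, each a disjunction of fingerprint indicators. The third layer now has a correct residue on all but $O(N/\ell^5)$ points. Lemma~\ref{lem:repair} corrects these. The final sum is at most $K+2\ell$ on $\cX$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem} for $L\ge5$]
Let $\sigma_j(x)=\ind{Z(x)\bmod\ell\in P_j}$. For each $x\in\cX$ exactly one $\sigma_j(x)$ equals $1$, and for this $j$ we have $g_j(x)=y(x)$. By (O4), on $\cX$ all the $\sigma_j$ are affine in $O(\ell^{12})$ neurons of layer four.

Extend each $g_j$ to depth $L$ by copying its output, and place its hidden layers beside the network of Lemma~\ref{lem:residue}. Choose an integer $M=O(s_N)$ exceeding the absolute values of all pre-activations and biases of the $g_j$ in layers $2,\dots,L$. Write the output pre-activation of $g_j$ as $\zeta_j=b_j+\sum_ic_{ji}z_{ji}$, where the $z_{ji}$ are its neurons in layer $L-1$ and $|c_{ji}|\le\kappa$.

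If $L=5$, then $(g_1,g_2,g_3)=(g,1,0)$. The output neuron is $\ind{\zeta_1+M\sigma_2-M\sigma_3>0}$.

If $L\ge6$, copy the $O(\ell^{12})$ neurons up to layer $L-2$. In layer $L-1$, compute each $\sigma_j$, and use (O3) to compute $\sigma_jz_{ji}$ in place of $z_{ji}$. The output neuron tests whether
\[
\sum_j\sigma_j\zeta_j=\sum_j\Big(b_j\sigma_j+\sum_ic_{ji}\,\sigma_jz_{ji}\Big)>0.
\]

In both cases the output on $\cX$ is the selected $g_j(x)=y(x)$. After applying (O2), we have added $O(s_N\ell^{12})=O(\sqrt N/\ell)$ neurons to each layer. Lemma~\ref{lem:table} gives the bounds on size and width.
\end{proof}

\subsection{Depth four}

Take $t=\lceil\sqrt\ell\rceil$, $B\in[\ell^{12},2\ell^{12})$ and $\lambda\in[N^{1/10},2N^{1/10})$. Then $|\Omega|=B^t=N^{o(1)}$, so Lemmas~\ref{lem:hash} and~\ref{lem:table} apply. We first find many words whose superlevel sets are almost disjoint.

\begin{lemma}[Almost disjoint firing sets]\label{lem:family}
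There is an integer $\theta\in[-\kappa t,\kappa t]$ such that the sets $F_W=\{\tau\in\Omega:W(\tau)\ge\theta\}$ have the following properties. The empty set is of this form, and so is every translate of a set of this form. Moreover, there is a family $\cF$ of such sets, all of the same density $\rho>0$ in $\Omega$, with
\[
|\cF|=Q^{(1-o(1))a}\qquad\text{and}\qquad|F\cap F'|\le\rho|\Omega|/a^2\quad\text{for distinct }F,F'\in\cF.
\]
\end{lemma}
\begin{proof}
Fix a sequence in $\cQ^B$ in which the multiplicities of the $Q$ letters differ by at most one. Call a word \emph{balanced} if each of its $t$ rows is a rearrangement of this sequence. Let $V$ be a uniformly random entry of the sequence, and put
\[
\phi=\E e^V,\qquad m=\E[Ve^V]/\phi,\qquad\theta=\lceil tm-2\kappa\sqrt t\rceil.
\]
Since $m\ge\E V\ge\min\cQ+\Omega(1)$, we have $t\min\cQ<\theta\le\kappa t$. So the word with all entries $\min\cQ$ gives the empty set. Cyclic shifts of the rows give the translates. All balanced words give sets of the same density $\rho$.

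Let $W$ be balanced. Under the law on $\Omega$ with density $e^{W(\tau)}/\phi^t$ relative to the uniform law, the terms $W_{j,\tau_j}$ are independent, with mean $m$ and variance at most $\kappa^2$. So $|W(\tau)-tm|\le2\kappa\sqrt t$ with probability at least $3/4$ under this law. Therefore
\[
\rho\ge\tfrac34\,\phi^te^{-tm-2\kappa\sqrt t}.
\]
Let $W'$ be balanced and differ from $W$ in $\Delta_j$ entries of row $j$. For uniform $\tau$,
\[
\E e^{(W_{j,\tau_j}+W'_{j,\tau_j})/2}=\phi-\tfrac12\E\big(e^{W_{j,\tau_j}/2}-e^{W'_{j,\tau_j}/2}\big)^2\le\phi\,e^{-c\Delta_j/B},
\]
where $c>0$ depends only on $\cQ$. On $F_W\cap F_{W'}$ we have $(W(\tau)+W'(\tau))/2\ge\theta$. Markov's inequality gives
\[
\frac{|F_W\cap F_{W'}|}{\rho|\Omega|}\le\frac43\exp\Big(4\kappa\sqrt t-\frac cB\sum_j\Delta_j\Big).
\]
If the Hamming distance $\sum_j\Delta_j$ is at least $at^{-1/4}$, this is $e^{-\Omega(t^{3/4})}\le a^{-2}$.

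There are at least $(Q^B/(B+1)^Q)^t=Q^{(1-o(1))a}$ balanced words. A Hamming ball of radius $at^{-1/4}=o(a)$ contains $2^{o(a)}$ words. Greedy selection gives $\cF$.
\end{proof}

The next lemma is the core of the construction.

\begin{lemma}[Covering one cell]\label{lem:cover}
Let $\beta\le\alpha\le1/2$, and let $m_0,m_1$ be nonnegative integers with $(m_0+m_1)|\Omega|\le2\lambda$. Put
\[
G_1=m_1|\Omega|\log\frac1\alpha,\qquad G_0=m_0|\Omega|\log\frac1{1-\alpha},\qquad K=\Big\lceil\frac{G_0+G_1+\lambda/\sqrt\ell}{\log|\cF|}\Big\rceil.
\]
There is $q\in(0,1)$ with the following property. Take any collection of points with at most $m_1$ \emph{marked} and $m_0$ \emph{unmarked} points at each position. Declare each pair $(x,i)$, $i\in[K]$, \emph{open} independently with probability $q$. Say that words $W^1,\dots,W^K$ \emph{cover} $x$ if $(x,i)$ is open and $\tau(x)\in F_{W^i}$ for some $i$. Then the words can be chosen, depending on the open pairs, so that no marked point is covered and the expected number of uncovered unmarked points is $O(\lambda/\ell^5)$.
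\end{lemma}
\begin{proof}
Adding dummy points only makes the task harder, so assume that every position has exactly $m_1$ marked and $m_0$ unmarked points. We have $G_0,G_1=O(\lambda)$ and $\Omega(\lambda/(a\sqrt\ell))\le K\le O(\lambda/a)$. Define
\[
\nu=K\rho,\qquad\nu_\pm=(1\pm1/\ell)\nu,\qquad\Lambda=\big\lceil2^{(G_0+\lambda/(2\sqrt\ell))/K}\big\rceil,
\]
and define $q$ by $(1-q)^{\nu_-}=\alpha$. Since $\rho\ge1/|\Omega|$, we have $\nu=N^{\Omega(1)}$.

\paragraph{Step 1: Avoiding the marked points.}
Reveal the open pairs of the marked points. For each slot $i$, translate $\cF$ by an independent uniform element of $\Omega$. Call a member of the translated family \emph{safe} if it contains the position of no marked $x$ with $(x,i)$ open. A given member is safe with probability $\xi=(1-q)^{m_1\rho|\Omega|}$, and
\[
\log\frac1\xi=\frac{G_1\rho}{\nu_-}=\frac{G_1+O(\lambda/\ell)}K.
\]
By the choice of $K$ and $\Lambda$,
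\[
\log\frac{\xi|\cF|}\Lambda\ge\frac{\lambda/(2\sqrt\ell)-O(\lambda/\ell)}K-1=\Omega(a/\sqrt\ell).
\]
Hence $\xi|\cF|\ge a\Lambda$. In particular, $1/\xi$ and $\Lambda$ are at most $|\cF|\le Q^a$. Two distinct members are both safe with probability at most $\xi^{2-1/a^2}\le\xi^2Q^{1/a}$. By Chebyshev's inequality, there are at least $\Lambda$ safe members with probability $1-O(1/a)$.

If there are, let $F_{i,1},\dots,F_{i,\Lambda}$ be a uniformly random sequence of distinct safe members. Otherwise let all these sets be empty. The sequences are independent across slots, and their common law is invariant under translations. So $\bbP(\tau\in F_{i,j})=(1-O(1/a))\rho$ for all $\tau,i,j$.

For a selection $\mathbf j\in[\Lambda]^K$, let $A_{\mathbf j}(\tau)=\{i:\tau\in F_{i,j_i}\}$. No selection covers a marked point. Call $\mathbf j$ \emph{regular} if $\nu_-\le|A_{\mathbf j}(\tau)|\le\nu_+$ for all $\tau$. By the Chernoff bound, a fixed selection is irregular with probability at most $2|\Omega|e^{-\Omega(\nu/\ell^2)}\le1/N$. So with probability at least $1-2/N$, at least half of the selections are regular. On the opposite event we use empty sets, which adds $O(\lambda/N)$ to the expectation. From now on, fix sequences for which at least half of the selections are regular.

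\paragraph{Step 2: A second moment bound for the unmarked points.}
The open pairs of the unmarked points are still independent. Let $\mathbf j,\mathbf j'$ be regular, and let $x$ be an unmarked point at position $\tau$. The two selections fail to cover $x$ with probabilities $z,z'\le\alpha$. With $k=k(\tau)=|A_{\mathbf j}(\tau)\cap A_{\mathbf j'}(\tau)|$, both fail with probability $zz'(1-q)^{-k}$. Put $\chi=\alpha^2/(1-\alpha)^2\le1$. Then
\[
\frac{\bbP(\text{both cover }x)}{(1-z)(1-z')}=1+\frac{zz'\big((1-q)^{-k}-1\big)}{(1-z)(1-z')}\le\psi(k):=1-\chi+\chi(1-q)^{-k}.
\]
The function $\psi$ is log-convex because $\chi\le1$. It satisfies $\psi(0)=1$ and $\psi(\nu_-)=1/(1-\alpha)$. Also $\psi(\nu_+)\le(1-q)^{-(\nu_+-\nu_-)}\psi(\nu_-)=2^{O(1/\ell)}/(1-\alpha)$. Since $k\le\nu_+$, convexity gives
\[
\log\psi(k)\le\frac k\nu\Big(\log\frac1{1-\alpha}+O(1/\ell)\Big).
\]
Let $D$ be the number of slots with $j_i=j'_i$. By Lemma~\ref{lem:family},
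\[
\sum_\tau k(\tau)=\sum_i|F_{i,j_i}\cap F_{i,j'_i}|\le\rho|\Omega|\,(D+K/a^2).
\]
Let $E_{\mathbf j}$ be the event that $\mathbf j$ covers all unmarked points. Multiplying over these points yields
\[
\log\frac{\bbP(E_{\mathbf j}\cap E_{\mathbf j'})}{\bbP(E_{\mathbf j})\bbP(E_{\mathbf j'})}\le\frac{G_0+O(\lambda/\ell)}K\,(D+K/a^2)\le(D+K/a^2)\log\Lambda.
\]
Let $M$ be the average of $\ind{E_{\mathbf j}}/\bbP(E_{\mathbf j})$ over the regular selections, so that $\E M=1$. The average of $\Lambda^D$ over all pairs of selections is $(2-1/\Lambda)^K$, and at least a quarter of the pairs are regular. Hence
\[
\E M^2\le4\cdot2^K\Lambda^{K/a^2}\le4\cdot2^KQ^{K/a}=2^{O(K)}.
\]
By Cauchy--Schwarz, $\bbP(M>0)\ge2^{-O(K)}$.

\paragraph{Step 3: Concentration.}
Let $\Phi$ be the minimum, over all selections, of the number of uncovered unmarked points. It is a function of at most $2\lambda$ independent vectors, one per point, that record the open pairs. Changing one vector changes $\Phi$ by at most one. McDiarmid's inequality~\cite{mcd} states that such a function satisfies $\bbP(\Phi\le\E\Phi-s)\le e^{-s^2/\lambda}$ for $s\ge0$. Therefore
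\[
2^{-O(K)}\le\bbP(\Phi=0)\le e^{-(\E\Phi)^2/\lambda},
\]
and $\E\Phi=O(\sqrt{\lambda K})=O(\lambda/\sqrt a)=O(\lambda/\ell^6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem} for $L=4$]
Here $p=p_{g,\alpha}$. Call $g(x)$ the \emph{class} of $x$, and mark $x$ if $y(x)\ne g(x)$. Let $N_{e,1}$ and $N_{e,0}$ be the numbers of marked and unmarked points of class $e\in\{0,1\}$. Apply Lemma~\ref{lem:hash} to the indicators of these four sets. In a good cell, the points of class $e$ satisfy the hypothesis of Lemma~\ref{lem:cover} with
\[
m_k=\Big\lfloor\frac{N_{e,k}/T+\lambda/\ell}{|\Omega|}\Big\rfloor,\qquad k\in\{0,1\}.
\]
Let $K_e$ and $q_e$ be the resulting parameters. We use one table with $K=K_0+K_1$ slots, of which $K_e$ belong to class $e$. Its size is
\[
TKa\le\frac{a}{\log|\cF|}\big(\Gamma+O(N/\sqrt\ell)\big)+2Ta=\frac\Gamma{\log Q}+o(N).
\]

For each slot $i$ of class $e$ and each fingerprint $u$, independently set $\theta_i(u)=\theta$ with probability $q_e$, and $\theta_i(u)=\kappa t+1$ otherwise. Call $(x,i)$ open if $\theta_i(u(x))=\theta$. A slot never fires on a pair that is not open. In a good cell the fingerprints are distinct, so the open pairs are independent. Choose the words of each good cell and each class by Lemma~\ref{lem:cover}. In bad cells, use words with $F_W=\emptyset$.

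No marked point fires a slot of its own class. By averaging, we can fix the thresholds so that all but $O(N/\ell^5)$ unmarked points do.

Place $g$ in layers one and two. By (O2) and (O3), with $O(t)$ further neurons we can gate the third-layer neurons of class $e$ by $\ind{g(x)=e}$. For each class, add the network of Lemma~\ref{lem:repair} for the indicator of its uncovered unmarked points. Let $Z_e$ be the sum of the table and repair neurons of class $e$ in layer three. For $x\in\cX$ of class $e$, we have $Z_{1-e}(x)=0$, and $Z_e(x)=0$ exactly when $x$ is marked. Hence
\[
y(x)=\ind{Z_1(x)-Z_0(x)+1-g(x)>0}.
\]
After we negate the neurons of class $0$ and copy $1-g$ to layer three, this is one neuron of layer four. Lemma~\ref{lem:table} gives the bounds on size and width.
\end{proof}

\subsection{Partial functions and lower bounds}

\begin{proof}[Proof of Corollary~\ref{cor:mem}]
Let $g$ be the constant majority label, let $\alpha_0=\min\{N_1,N-N_1\}/N$, and let $\alpha=\max\{\alpha_0,\beta\}$. For $p=p_{g,\alpha}$,
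\[
\Gamma_p(S)\le NH(\alpha)\le\log\binom N{N_1}+NH(\beta)+O(\log N).
\]
Apply Theorem~\ref{thm:mem}. The claim follows because the constant $\beta>0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(1) Fix $\eta>0$ and condition on the inputs. With probability $1-o(1)$, the realized pattern of flips is one whose probability is at most $2^{-(H(\eps)-\eta)N}$. Each function fits only one pattern. By Lemma~\ref{lem:count}, networks with at most $(H(\eps)-2\eta)N/\log Q$ weights compute at most $2^{(H(\eps)-2\eta)N+o(N)}$ functions. A union bound gives the claim about weights. A network of width $d$ has at most $d_0d+Ld^2$ weights, which gives the claim about width.

(2) There are at most $M=6N\log N$ different hidden neurons, and a network with $O(N)$ weights has at most $d=O(N/\log N)$ hidden neurons. Its function is determined by the multiset of hidden neurons with output weight one, together with the output scale and bias. So there are at most $6d\binom{M+d}d=2^{O(N\log\log N/\log N)}$ such functions.
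\end{proof}

\section{Generalization results (proofs for Section~\ref{sec:gen})}\label{app:gen}

Let $A$ be either learning rule, under the assumptions of its theorem. The likelihood $p\equiv1/2$ is admissible and has $\Gamma_p(S)=N$. By Theorem~\ref{thm:mem}, both rules are therefore defined on every consistent sample. Moreover, the min-size interpolator has at most $2N$ weights, and hence at most $2N$ neurons.

\subsection{Bounds common to both rules}

\begin{lemma}[Domination by a prior]\label{lem:prior}
There is a function $\pi\ge0$ on hypotheses, independent of $S$ and with $\sum_h\pi(h)\le1$, such that the following holds. If $p$ is $L$-admissible, $S$ is consistent and $\Gamma_p(S)\le2N$, then for every $h$,
\[
\bbP(A(S)=h\mid S)\le2^{\Gamma_p(S)+o(N)}\,\pi(h)\,\ind{h\text{ interpolates }S}.
\]
\end{lemma}
\begin{proof}
For the min-size rule, let $\pi(h)=Q^{-w_L(h)}2^{-N^{2/3}}$ if $w_L(h)\le3N$, and $\pi(h)=0$ otherwise. Lemma~\ref{lem:count} gives $\sum_h\pi(h)\le1$. Theorem~\ref{thm:mem} gives $\pi(A(S))\ge2^{-\Gamma_p(S)-o(N)}$.

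For posterior sampling, let $\pi$ be the law of the function computed by uniformly random parameters. It suffices to show that interpolators have $\pi$-mass at least $2^{-\Gamma_p(S)-o(N)}$. As in~\cite{buzaglo,harel}, embed the network of Theorem~\ref{thm:mem} in the student. Say it has $w$ weights; it has $O(v)$ neurons. Its weights, scales and biases all take the required values with probability at least $Q^{-w}(6\kappa N)^{-O(v)}$. Every other neuron has $\gamma=0$ and $b\le0$ with probability $1/6$, and then outputs zero. When all of this happens, the remaining weights are irrelevant. So the mass is at least $Q^{-w}2^{-O(v\ell)}6^{-n(\dims)}\ge2^{-\Gamma_p(S)-o(N)}$.
\end{proof}

From now on, $\E$ is taken over $(X,Y)\sim\cD$, and $p$ inside an expectation means $p(X,Y)$.

\begin{lemma}[Error of the returned hypothesis]\label{lem:occam}
Let $p$ be $L$-admissible with floor $\beta\le1/8$, and suppose $\E\log(1/p)\le1$. Conditioned on consistency, with probability $1-2^{-\Omega(N)}$ the hypothesis $h=A(S)$ satisfies the following.
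\begin{enumerate}
\item $-\log(1-\risk(h))\le\E\log(1/p)+\beta$.
\item If $\E[\ind{h(X)=Y}/p]\le1+4\beta$, then $|1-\risk(h)-\E p|\le\sqrt{30\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $p$ takes at most $2^J$ values. For each value $c$ of positive probability, let
\[
r_h(c)=\frac{\bbP(h(X)=Y\mid p(X,Y)=c)}c\in[0,1/\beta].
\]
Write $R_h=r_h(p(X,Y))$ and $c_i=p(x_i,y_i)$. Call $S$ \emph{typical} if
\[
\frac{\Gamma_p(S)}N\le\E\log\frac1p+\frac\beta2\qquad\text{and}\qquad\frac1N\sum_i\sqrt{r_h(c_i)}\le\E\sqrt{R_h}+\frac\beta2\quad\text{for all }h.
\]
This event depends only on $c_1,\dots,c_N$. It holds whenever the empirical frequencies of the at most $2^J$ values are within a small constant of their probabilities. By Hoeffding's inequality, it has probability $1-2^{-\Omega(N)}$. A typical sample has $\Gamma_p(S)\le2N$.

Let $P_h$ be the probability that $S$ is consistent and typical and $A(S)=h$. A fixed $h$ interpolates $S$ with probability $(1-\risk(h))^N$. So if $h$ violates the first claim, Lemma~\ref{lem:prior} gives $P_h\le\pi(h)2^{-\beta N/2+o(N)}$.

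Next suppose that $\E\sqrt{R_h}<1-\beta$. Condition on typical values $c_1,\dots,c_N$. Using $r\le e^{2(\sqrt r-1)}$,
\[
2^{\Gamma_p(S)}\,\bbP(h\text{ interpolates }S\mid c_1,\dots,c_N)=\prod_ir_h(c_i)\le\exp\Big(2\sum_i\big(\sqrt{r_h(c_i)}-1\big)\Big)\le e^{-\beta N}.
\]
So $P_h\le\pi(h)e^{-\beta N}2^{o(N)}$.

Sum over both kinds of $h$, add the probability that $S$ is not typical, and divide by the probability of consistency, which is at least $2^{-o(N)}$. With conditional probability $1-2^{-\Omega(N)}$, the output satisfies the first claim and $\E\sqrt{R_h}\ge1-\beta$.

Finally, $\E R_h=\E[\ind{h(X)=Y}/p]$ and $\E[pR_h]=1-\risk(h)$. If $\E R_h\le1+4\beta$, then $\E(\sqrt{R_h}-1)^2\le6\beta$ and $\E(\sqrt{R_h}+1)^2\le2\E R_h+2\le5$. By Cauchy--Schwarz,
\[
|1-\risk(h)-\E p|\le\E|R_h-1|\le\sqrt{30\beta}.\qedhere
\]
\end{proof}

\subsection{Derivation of the tempered overfitting bounds}

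\begin{proof}[Proof of Theorems~\ref{thm:min} and~\ref{thm:post}]
Choose $\beta\le1/8$ with $H(\beta)+\beta\le\eta$ and $\sqrt{30\beta}\le\eta$. Let $\alpha=\max\{\eps,\beta\}$ and $p=p_{h^\star,\alpha}$. Assumption~\ref{as:teacher} makes $p$ admissible. Since $\eps\le\alpha\le1/2$, we have $\E\log(1/p)\le H(\alpha)\le1$. The first claim of Lemma~\ref{lem:occam} gives
\[
\risk(h)\le1-2^{-H(\alpha)-\beta}\le1-2^{-H(\eps)}+H(\beta)+\beta,
\]
which is the bound for arbitrary noise.

Now let the noise be independent. If $\eps<\beta$, then $\alpha=\beta$, so both $\risk(h)$ and $2\eps(1-\eps)$ lie in $[0,H(\beta)+\beta]$. If $\eps\ge\beta$, then $p(x,y)=\bbP(Y=y\mid X=x)$. In that case $\E[\ind{h(X)=Y}/p]=1$ for every $h$, and $\E p=1-2\eps(1-\eps)$. The second claim of Lemma~\ref{lem:occam} completes the proof.
\end{proof}

\subsection{Derivation of the optimal bound for arbitrary noise}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
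Put $\beta=\eta^2/50$ and $\delta=\beta^3/2$. For a depth-$L$ network $g$ of any size, let
\[
q_g(x,y)=\beta+(1-2\beta)\ind{g(x)=y}.
\]
This is the mixture of $g$, $1$ and $0$ with weights $1-2\beta,\beta,\beta$. Say that $g$ \emph{improves} a function $p$ if $\E[q_g/p]>1+\beta$.

\paragraph{Defining the critical sizes.}
Start from $p_0\equiv1/2$. If some network improves $p_k$, let $g_k$ be such a network with the fewest neurons, and set $p_{k+1}=(1-\delta)p_k+\delta q_{g_k}$. Otherwise stop. Every $p_k$ takes values in $[\beta,1]$, so $|q_{g_k}/p_k-1|\le1/\beta$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\E\ln p_{k+1}-\E\ln p_k\ge\delta\beta-\delta^2/\beta^2=\beta^4/4.
\]
Since $\E\ln p_0=-\ln2$ and $\E\ln p_k\le0$, the process stops after at most $3\beta^{-4}=O(\eta^{-8})$ steps. The critical sizes are the numbers of neurons of the $g_k$. They do not depend on $N$.

\paragraph{Choosing a likelihood.}
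Suppose that no critical size lies in $(s_N,\bar n]$. Let $k$ be the first index for which $g_k$ has more than $s_N$ neurons, or the stopping index if there is none. Put $p=p_k$. This is a mixture of $O(1)$ small networks with floor $\beta$, so it is admissible for $L\ge6$. Also $\E\log(1/p)\le1$.

If $g_k$ exists, it has more than $\bar n$ neurons. In either case, no depth-$L$ network $g$ with at most $\bar n$ neurons improves $p$. Every such $g$ therefore satisfies
\begin{equation}\label{eq:kkt}
\E\frac{\ind{g(X)=Y}}p\le\frac{1+\beta}{1-2\beta}\le1+4\beta.
\end{equation}

\paragraph{Bounding the error.}
Inequality \eqref{eq:kkt} applies to $h^\star$ and to $1-h^\star$, extended to depth $L$. For each of these two networks, Cauchy--Schwarz gives
\[
\bbP(g(X)=Y)^2\le(1+4\beta)\,\E[p\,\ind{g(X)=Y}].
\]
Adding the two inequalities,
\[
\E p\ge\frac{(1-\eps)^2+(\eps)^2}{1+4\beta}\ge1-2\eps(1-\eps)-4\beta.
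\]
The returned network has at most $\bar n$ neurons, so \eqref{eq:kkt} applies to it too. By Lemma~\ref{lem:occam}, with the stated probability,
\[
\risk(h)\le1-\E p+\sqrt{30\beta}\le2\eps(1-\eps)+4\beta+\sqrt{30\beta}\le2\eps(1-\eps)+\eta.\qedhere
\]
\end{proof}

\end{document}
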